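# Finiteness of Reachable Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether an infinite state system has finitely many reachable blocks of simulation equivalence, and whether it is simulation equivalent to some finite system. Simulation is strong and observes transition labels only. For labeled Petri nets, we show that the first problem is decidable and Ackermann-hard, and that the reachable blocks and the reachable principals can each be computed exactly whenever they are finitely many. For context-free processes (BPA), and hence for pushdown systems, we show that both problems are undecidable. The second problem is also undecidable for basic parallel processes (BPP). This determines the decidability of both problems on every class of the hierarchy of process rewrite systems.

**Keywords:** Simulation, Reachability, Regularity, Petri Nets, Context-Free Processes, Basic Parallel Processes.

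## 1 Introduction

Given a finitely presented labeled transition system, we ask whether its reachable states meet only finitely many blocks of the simulation partition. We call this the *finiteness problem*. It underlies the reachable simulation problem of Ganty, Manini and Ranzato [9], which asks for the reachable blocks and the reachable principals of the simulation preorder: no algorithm can list these unless they are finitely many. We also consider the *regularity problem*, which asks whether the initial state is simulation equivalent to a state of some finite system.

A first attempt would be to run a minimization procedure and wait. This gives no answer when the quotient is infinite. Worse, for 2-counter machines the reachable blocks cannot be computed even if the whole partition has two blocks [9]. The algorithms of [9] are guaranteed to terminate on finite systems, and classes of infinite systems are left there for future work. We treat the standard classes: Petri nets, pushdown systems, and their basic fragments BPP and BPA.

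**Contributions.** Throughout, there are no silent moves and the initial preorder is the universal relation.

In Section 3.1 we prove, by a single reduction, that finiteness and regularity are undecidable for BPA. The reduction covers every equivalence between ready simulation equivalence and trace equivalence. It also shows that the number of reachable blocks, when finite, has no computable bound. In Section 3.2 we prove that regularity is undecidable for BPP.

In Section 4 we prove that finiteness is decidable for all labeled Petri nets, although regularity is known to be undecidable for them [16]. Our algorithm always terminates, and it either returns exactly the reachable blocks or reports that there are infinitely many. The same holds for both notions of reachable principal considered in [9]. The problem is Ackermann-hard (Section 3.3); we give no complexity upper bound.

The resulting picture for the hierarchy of process rewrite systems [24] is as follows.

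| Class | Finiteness | Regularity |
|---|---|---|
| BPP | decidable (Thm. 4.8) | undecidable (Thm. 3.9) |
| Petri nets | decidable (Thm. 4.8) | undecidable [16] |
| BPA, pushdown systems | undecidable (Thm. 3.6) | undecidable (Thm. 3.6) |
| PA, PAD, PAN, PRS | undecidable (they contain BPA) | undecidable [20] |

**Applications.** For an unbounded Petri net, one can now decide whether a finite system represents all its reachable markings up to simulation, and build such a system when it exists. This may succeed when the bisimulation quotient is infinite (Example 4.6). For BPA and BPP, no minimization procedure can always either return a finite equivalent system or report that none exists.

**Related Work.** Lee and Yannakakis [21] studied the computation of the reachable blocks of bisimilarity. For bisimilarity our two problems coincide. They are decidable for BPA [6], Petri nets [14] and pushdown systems [13], in the last case in elementary time [10].

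For simulation the two problems differ, as observed by Kučera [18], who calls finiteness *strong regularity*. The closest results to ours are that both problems are decidable for one-counter nets [15], and that regularity is undecidable for Petri nets [16] and for PA processes [20]; see also the survey [19]. Petri nets have synchronization, and PA has both sequential and parallel composition. We show that either composition alone makes regularity undecidable, and we extend the decidability of finiteness from one counter to any number of counters. We know of no earlier solution of finiteness for Petri nets, or of either problem for BPA, BPP or pushdown systems.

We build on several known ideas. Describing incorrect computations by a linear grammar is classical [3], and dominated transitions are exploited in [7, 15, 20]. Our BPP game draws on the counter encodings of [11, 12], on the jumps to a universal process of [16], and on forcing gadgets as in [17]. Our certificates of infiniteness are in the spirit of those of Jančar and Esparza [14] for bisimilarity. We check them using limit reachability [4] and games on vector addition systems [2, 5].

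Proofs not given in the text are in the appendix.

## 2 Background

**Simulation.** Let $G=(\Sigma,I,L,\to)$ be a transition system with states $\Sigma$, one initial state $I=\{s_0\}$, a finite set $L$ of labels, and transitions $s\xrightarrow{a}s'$. All our systems are finitely branching. We write $\mathsf{pre}_a(Z)$ for the $a$-predecessors of $Z\subseteq\Sigma$, $\mathsf{post}(Z)$ for its successors, and $\mathsf{post}^*(Z)$ for the states reachable from it. A *trace* of $s$ is the label sequence of a finite path from $s$.

A relation $R$ is a *simulation* if, whenever $(s,t)\in R$ and $s\xrightarrow{a}s'$, some $t\xrightarrow{a}t'$ has $(s',t')\in R$. It is a *ready simulation* if, in addition, related states enable the same labels. The greatest simulation is a preorder $\preceq$. The induced equivalence is $\simeq$, and its classes are the *blocks* of the partition $P_{\rm sim}$. The *principal* of $s$ is $R_{\rm sim}(s)\triangleq\{t\in\Sigma\mid s\preceq t\}$, so $s\simeq t$ iff their principals are equal. As in [9], $P_{\rm sim}^Z$ and $R_{\rm sim}^Z$ denote the sets of blocks and of principals that meet $Z$. States of different systems are compared in the disjoint union. A state is *regular* if it is equivalent to a state of a finite system.

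In the *simulation game* from $(s,t)$, Spoiler repeatedly takes a transition on the left, and Duplicator answers with an equally labeled transition on the right. We have $s\preceq t$ iff Duplicator has a strategy that always provides an answer. We write $s\preceq_j t$ if she has one for $j$ rounds. Each $\preceq_j$ is a preorder, and ${\preceq}=\bigcap_j{\preceq_j}$ by finite branching.

**Petri Nets, BPA and BPP.** A *labeled Petri net* with $d$ places is a finite set of triples $(u,a,v)\in\mathbb N^d\times L\times\mathbb N^d$ together with an initial marking. Its states are the *markings* $x\in\mathbb N^d$, and each triple gives $x\xrightarrow{a}x-u+v$ whenever $x\ge u$.

A *BPA* has finitely many variables and rules $V\xrightarrow{a}\gamma$, where $\gamma$ is a word of variables. Its states are words of variables, and each rule gives $V\delta\xrightarrow{a}\gamma\delta$. A *BPP* is defined in the same way with multisets in place of words, so that any variable of a state may move. Thus a BPA is a pushdown system with one control state, and a BPP is a Petri net whose transitions consume exactly one token.

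**Counter Machines.** A deterministic 2-counter machine (2-CM) $M=(Q,\Delta,q_0)$ has counters $c_1,c_2$. The transitions in $\Delta$ leaving a state are either none (the state is *halting*), or one increment, or one zero test and one decrement of the same counter. A decrement needs a positive counter. It is undecidable whether the computation from $(q_0,0,0)$ halts [25]. We assume that this computation, if infinite, contains infinitely many increments. To ensure this, insert an increment and a decrement of $c_1$ after every transition.

## 3 The Finiteness Problem for Reachable Simulations

**Problem 3.1 (Finiteness).**
GIVEN: A finite presentation of $G=(\Sigma,I,L,\to)$.
DECIDE: Is $P_{\rm sim}^{\mathsf{post}^*(I)}$ finite?

**Problem 3.2 (Regularity).**
GIVEN: A finite presentation of $G=(\Sigma,I,L,\to)$.
DECIDE: Is the initial state regular?

We use two standard ways of shrinking a system (cf. [7, 18]).

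**Lemma 3.3.**

(a) *If $\mathsf{post}(Z)\subseteq Z$ and $Z$ meets exactly $k<\infty$ blocks, then every state of $Z$ is equivalent to a state of a quotient system with $k$ states.*

(b) *Delete some transitions of $G$, so that for each deleted $s\xrightarrow{a}t$ some $s\xrightarrow{a}t'$ with $t\preceq t'$ in $G$ is kept. Then every state is equivalent to its copy in the new system.*

By (a), finiteness implies regularity. The converse fails.

**Example 3.4.** Consider the BPP with rules $X\xrightarrow{a}XC$, $X\xrightarrow{a}\varepsilon$, $C\xrightarrow{a}\varepsilon$ and initial state $X$. Each $XC^n$ is equivalent to a single state with an $a$-loop, so $X$ is regular. The reachable states $C^n$, however, are pairwise inequivalent. ◀

### 3.1 Undecidability for Context-Free Processes

A reduction to Problem 3.1 must make *all* reachable states fall into finitely many blocks when a machine halts. This includes the states that use the stack to check the computation. We arrange that the stacks used for checking are themselves words that can be checked.

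Let $A=\{1,\#\}$. A grammar over $A$ is *guarded linear* if every rule has the form $X\to aYu$ or $X\to au$, with $X,Y$ nonterminals, $a\in A$ and $u\in A^*$. We write $\mathcal L(X)$ for the language of $X$.

**Lemma 3.5.** *From a 2-CM $M$ one can compute a guarded linear grammar with start symbol $J$ such that $K\triangleq A^*\mathcal L(J)$ has the following properties.*

(a) *If $M$ halts after $\tau$ steps, then $A^*\smallsetminus K$ is finite and contains a word of length at least $\tau$.*

(b) *If $M$ does not halt, then $K$ is not a regular language.*

We turn this grammar into a BPA $\Gamma_M$ with labels $A\cup\{e\}$. Its variables are the nonterminals, a variable $\bar a$ for each $a\in A$, and an end marker $E$. We extend the bar to words. The initial state is $\iota\triangleq JE$, and the rules are:

- $X\xrightarrow{a}Y\bar u$ for each grammar rule $X\to aYu$, and $X\xrightarrow{a}\bar u$ for each $X\to au$;
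- $\bar a\xrightarrow{a}\varepsilon$ for $a\in A$, and $E\xrightarrow{e}E$;
- the *resets* $V\xrightarrow{a}JE$, for every variable $V\neq E$ and every $a\in A$.

Since $E$ is never removed, $\gamma E\delta$ is bisimilar to $\gamma E$, and we identify the two. Every reachable state then has the form $\bar uE$ or $X\bar uE$, and we consider only states of these forms. Each of them, except $E$, has an $a$-transition to $\iota$ for every $a\in A$. Only $E$ enables $e$.

The reset-free paths from $\iota$ to $E$ with labels in $A$ spell exactly the words of $\mathcal L(J)$. Resets can spell any word of $A^*$ from $\iota$ to $\iota$. Cutting a path after its last reset, we get
$$
we\text{ is a trace of }\iota\iff w\in K\qquad(w\in A^*).\tag{1}
$$

Next we show that
$$
u\in K\implies \bar uE\preceq\iota\ \text{ and }\ X\bar uE\preceq\iota\ \text{ for every nonterminal }X.\tag{2}
$$
Consider the pairs $(\bar uE,t)$ such that $ue$ is a trace of $t$. Together with the identity, they form a simulation. Indeed, if $u=\varepsilon$ then $t=E$. If $u=au'$ then $t\ne E$, so a reset is answered by a reset. The only other move is $\bar uE\xrightarrow{a}\bar{u}'E$, and it is answered by the first step of a path from $t$ labeled $ue$. With (1), this gives the first claim of (2).

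For the second claim, each successor of $X\bar uE$ is $\iota$, $\bar vE$ or $Y\bar vE$, where $v$ has the suffix $u$. Then $v\in K$, because $A^*K=K$. Answering every move by $\iota\xrightarrow{a}\iota$ shows that the pairs $(X\bar uE,\iota)$ with $u\in K$, together with $\preceq$, form a simulation.

Assume that $M$ halts, and choose $n$ so that $K$ contains all words of length at least $n$. Call $\gamma E$ *deep* if $|\gamma|>n$. By (2), all successors of a deep state are $\preceq\iota$. Hence any deep state simulates any other, by answering the first move with a reset. The deep states thus lie in one block, and only finitely many states are not deep.

If $M$ does not halt, then by (1) and Lemma 3.5(b) the traces of $\iota$ do not form a regular language. Equivalent states have the same traces, so $\iota$ is not regular. By Lemma 3.3(a), infinitely many blocks are reachable. This proves the following.

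**Theorem 3.6.** *If $M$ halts, then $\Gamma_M$ has finitely many reachable blocks. Otherwise its trace language is not regular. Hence Problems 3.1 and 3.2 are undecidable for BPA, already with three labels.*

**Corollary 3.7.**

(a) *Both problems remain undecidable for BPA if $\simeq$ is replaced by any equivalence between ready simulation equivalence and trace equivalence.*

(b) *No computable function of a BPA bounds its number of reachable blocks whenever that number is finite.*

### 3.2 Undecidability for Basic Parallel Processes

A BPP has no resets, and its variables cannot synchronize. We first build a game between two *finite* processes, each holding $n$ copies of a variable $C$, called its *pool*. Duplicator will win for some $n$ iff $M$ halts. We then add a process that enlarges the pool, and whose growth becomes redundant exactly when she wins.

Spoiler runs $M$ using control variables $S_q,S_t$, and stores $c_i$ as copies of $A_i$. Duplicator follows using $D_q,D_t$ and copies of $B_i$. The labels are the transitions in $\Delta$ and
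$$
\mathsf{get}_i,\ \mathsf{pay}_i,\ \mathsf{drop}_i\ (i=1,2),\quad\mathsf{undo},\ \mathsf{keep},\ \mathsf{done},\ \mathsf{probe},\quad a,\ b .
$$
We say that $V$ *escapes on* $\ell$ if there is a rule $V\xrightarrow{\ell}\top$. The variable $\top$ escapes on every label, so a state containing $\top$ simulates every state. The other rules are listed below, where $i\in\{1,2\}$ and $t\in\Delta$ leads from $q$ to $q'$.

| Variable | Ordinary rules | Escapes on |
|---|---|---|
| $C$ | $\xrightarrow{\mathsf{get}_i}A_i'$, $\ \xrightarrow{\mathsf{get}_i}B_i'$ | $\mathsf{probe}$ |
| $A_i'$ | $\xrightarrow{\mathsf{undo}}\varepsilon$, $\ \xrightarrow{\mathsf{keep}}A_i$ | nothing |
| $A_i$ | $\xrightarrow{\mathsf{pay}_i}\varepsilon$ | nothing |
| $B_i'$ | $\xrightarrow{\mathsf{done}}B_i$ | all but $\mathsf{keep},\mathsf{done}$ |
| $B_i$ | $\xrightarrow{\mathsf{drop}_i}\varepsilon$ | the zero tests of $c_i$ |
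| $S_q$ | $\xrightarrow{t}S_{q'}$ if $t$ is a zero test, otherwise $\xrightarrow{t}S_t$ | nothing |
| $D_q$ | $\xrightarrow{t}D_{q'}$ if $t$ is a zero test, otherwise $\xrightarrow{t}D_t$ | all but $\Delta\cup\{\mathsf{done},\mathsf{drop}_1,\mathsf{drop}_2\}$ |
| $S_t$, $t$ increments $c_i$ | $\xrightarrow{\mathsf{done}}S_{q'}$, $\ \xrightarrow{\mathsf{probe}}S_t$ | nothing |
| $D_t$, $t$ increments $c_i$ | $\xrightarrow{\mathsf{keep}}D_{q'}$ | all but $\mathsf{get}_i,\mathsf{undo},\mathsf{keep},\mathsf{probe}$ |
| $S_t$, $t$ decrements $c_i$ | $\xrightarrow{\mathsf{drop}_i}S_{q'}$ | nothing |
| $D_t$, $t$ decrements $c_i$ | $\xrightarrow{\mathsf{pay}_i}D_{q'}$ | all but $\mathsf{pay}_i$ |

The moves $\mathsf{keep}$ and $\mathsf{pay}_i$ of Spoiler's counter variables are answered by Duplicator's control, which escapes if they are omitted. If Duplicator owned a copy of $A_i'$ or $A_i$, she could hide such a move from her control and then escape unfairly. The label $\mathsf{undo}$ prevents this: whenever she draws $A_i'$ from her pool, Spoiler cancels the draw on both sides.

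**Lemma 3.8.** *$M$ halts iff $S_{q_0}C^n\preceq D_{q_0}C^n$ for some $n\ge1$.*

We complete the BPP with two variables $X,Y$ and the rules
$$
X\xrightarrow{a}XC,\qquad X\xrightarrow{a}YC,\qquad X\xrightarrow{b}S_{q_0},\qquad Y\xrightarrow{b}D_{q_0}.
$$
In addition, $X$ escapes on all labels but $a,b$, and $Y$ escapes on all labels but $b$. The initial state is $X$. Both $XC^n$ and $YC^n$ have exactly one $b$-successor, so
$$
XC^n\preceq YC^n\iff S_{q_0}C^n\preceq D_{q_0}C^n.\tag{3}
$$

Assume that $M$ halts, and take $n$ from Lemma 3.8. Delete $XC^{n-1}\xrightarrow{a}XC^n$, which by (3) is dominated by $XC^{n-1}\xrightarrow{a}YC^n$. From each $XC^k$ with $k<n$, also delete the moves of $C$, which are dominated by escapes of $X$. The only states containing $X$ that remain reachable are $X,\dots,XC^{n-1}$. No rule of another variable produces $X$ or increases the size of a state. So every reachable state now has at most $n+1$ variables, and $X$ is regular by Lemma 3.3(b).

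Assume that $M$ does not halt, and suppose that $XC^n\simeq f$ for a state $f$ of a finite system $F$. Some $a$-successor $f'$ of $f$ satisfies $XC^{n+1}\preceq f'$. In turn, $f'$ is simulated by an $a$-successor of $XC^n$, that is, by $XC^{n+1}$ or by $YC^{n+1}$. The latter contradicts (3) and Lemma 3.8, so $f'\simeq XC^{n+1}$. By induction, if $X$ is equivalent to a state of $F$, then so is every $XC^n$.

However, $b(\mathsf{get}_1\,\mathsf{done})^j$ is a trace of $XC^n$ iff $j\le n$, because each pair $\mathsf{get}_1\,\mathsf{done}$ must turn one $C$ into $B_1$. The states $XC^n$ are therefore pairwise inequivalent, and $X$ is not regular. We have proved:

**Theorem 3.9.** *Problem 3.2 is undecidable for BPP.*

The last argument shows that these processes have infinitely many reachable blocks whether or not $M$ halts. The reduction therefore says nothing about Problem 3.1, which is solved in Section 4.

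### 3.3 Complexity for Petri Nets

Deciding whether a Petri net can reach the zero marking is Ackermann-hard [8, 22]. Given a net, add a place $r$ holding one token and an empty place $c$. Let every old transition consume and return the token on $r$. Add the transitions $r\to r+c$, $r\to 0$, $c\to0$, and a loop $p\to p$ for each old place $p$. Give all transitions the same label.

A marking with a token on $r$ or on an old place has an infinite path, so all these markings are equivalent. The remaining markings are $n\cdot c$ for $n\in\mathbb N$. They are pairwise inequivalent, since the longest path from $n\cdot c$ has length $n$. All of them are reachable if the old net reaches the zero marking, and none is reachable otherwise. The class Ackermann is closed under complement, so we obtain:

**Theorem 3.10.** *Problem 3.1 is Ackermann-hard for labeled Petri nets, already with one label.*

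## 4 A Reachable Simulation Algorithm for Petri Nets

Fix a net with $d$ places. We look for a finite, checkable certificate that infinitely many blocks are reachable, and we find it among the limits of reachable markings.

An *$\omega$-marking* is an element of $\mathbb N_\omega^d$, where $\mathbb N_\omega=\mathbb N\cup\{\omega\}$. Transitions extend to $\omega$-markings by $\omega\pm k=\omega$. The componentwise order $\le$ is a simulation, so $m\le m'$ implies $m\preceq m'$. Let $m[n]$ be the marking obtained from $m$ by replacing each $\omega$ with $n$, and let
$$
\mathrm{Box}(m,n)\triangleq\{y\in\mathbb N_\omega^d\mid m[n]\le y\le m\}.
$$
We regard $\mathbb N_\omega$ as the one-point compactification of $\mathbb N$. Then $\mathbb N_\omega^d$ is compact, and the sets $\mathrm{Box}(m,n)$, $n\in\mathbb N$, form a base of open neighbourhoods of $m$. The closure of a set $Z$ is written $\mathrm{Lim}\,Z$.

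**Definition 4.1 (Saturation).** An $\omega$-marking $m$ is *saturated* if $m\preceq m[n]$ for some $n\in\mathbb N$.

In that case, monotonicity makes all elements of $\mathrm{Box}(m,n)$ equivalent. In the next two lemmas, $Z\subseteq\mathbb N^d$ satisfies $\mathsf{post}(Z)\subseteq Z$.

**Lemma 4.2.** *$P_{\rm sim}^Z$ is finite iff every element of $\mathrm{Lim}\,Z$ is saturated. In that case every element of $\mathrm{Lim}\,Z$ is regular.*

This criterion is not yet an algorithm, because testing saturation compares two infinite state processes. The next lemma lets us replace one of them with a finite one.

**Lemma 4.3.** *If $\mathrm{Lim}\,Z$ has an unsaturated element, then it has an unsaturated element that is regular.*

For a state $f$ of a finite system, let
$$
\mathrm{Up}(f)\triangleq\{x\in\mathbb N^d\mid f\preceq x\},\qquad\mathrm{Down}(f)\triangleq\{x\in\mathbb N^d\mid x\preceq f\}.
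$$
These sets are upward closed and downward closed, respectively. We rely on the following published results; Appendix A relates them to their original formulations.

- **(E1)** The finitely many minimal elements of $\mathrm{Up}(f)$ are computable [2, Theorem 3]; see also [5].
- **(E2)** The finitely many minimal elements of $\mathbb N^d\smallsetminus\mathrm{Down}(f)$ are computable [1].
- **(E3)** Membership in $\mathrm{Lim}\,\mathsf{post}^*(I)$ is decidable [4, Theorem 4.1].
- **(E4)** It is decidable whether $\mathsf{post}^*(I)$ is contained in a given finite union of boxes, by the decidability of reachability [23].

An $\omega$-marking $m$ is bisimilar to an ordinary marking of the net obtained by deleting the places where $m$ is $\omega$. Applying (E1) and (E2) to that net decides $m\simeq f$. Moreover, $m[n]\in\mathrm{Up}(f)$ for some $n$ iff some minimal element of $\mathrm{Up}(f)$ is $\le m$, so this condition is decidable too.

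**Definition 4.4 (Effective Set).** A set $Z\subseteq\mathbb N^d$ with $\mathsf{post}(Z)\subseteq Z$ is *effective* if it is given with procedures deciding membership in $\mathrm{Lim}\,Z$ and inclusion of $Z$ in finite unions of boxes.

Algorithm 1 runs through all pairs $(m,f)$ of an $\omega$-marking and a state of a finite system over $L$, in any computable order. When it finds a limit of $Z$ together with a finite representative, it either covers a neighbourhood of that limit or refutes finiteness. By the remarks above, each of its tests is decidable.

**Algorithm 1: Limit-based Algorithm**

```
Input: a labeled Petri net and an effective set Z of its markings.
1  B := ∅
2  for each pair (m, f) do
     // Inv: if ⟨m',n',f'⟩ ∈ B, then m' ∈ Lim Z
     //      and y ≃ f' for all y ∈ Box(m',n')
3    if Z ⊆ ⋃ { Box(m',n') | ⟨m',n',f'⟩ ∈ B } then return B
4    if m ∈ Lim Z and m ≃ f then
5      if m[n] ∈ Up(f) for some n then
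6        Cover:  add ⟨m,n,f⟩ to B, for the least such n
7      else
8        Refute: return "infinite"
```

**Theorem 4.5 (Correctness of Algorithm 1).** *Let $Z$ be effective. If Algorithm 1 returns "infinite", then $P_{\rm sim}^Z$ is infinite. If it returns $B$, then*
$$
P_{\rm sim}^Z=\{\mathrm{Up}(f)\cap\mathrm{Down}(f)\mid\langle m,n,f\rangle\in B\},
$$
$$
\{R_{\rm sim}(x)\mid x\in Z\}=\{\mathrm{Up}(f)\mid\langle m,n,f\rangle\in B\}.
$$

**Example 4.6.** View Example 3.4 as a net with places $(X,C)$, and let $f$ be a single state with an $a$-loop. The limits of reachable markings that contain an $\omega$ are $(1,\omega)$ and $(0,\omega)$. Both are equivalent to $f$. The first is saturated and the second is not, so the algorithm refutes finiteness at $(0,\omega)$. Inspecting only the maximal limit $(1,\omega)$ would give the wrong answer.

Now add the rule $C\xrightarrow{a}C$, which makes $(0,\omega)$ saturated. The reachable markings are covered by $\mathrm{Box}((1,\omega),0)$, $\mathrm{Box}((0,\omega),1)$ and $\{(0,0)\}$, and they meet two blocks. The markings $(0,n)$ are still pairwise non-bisimilar, since their distances to a deadlock differ. ◀

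**Theorem 4.7 (Termination of Algorithm 1).** *Algorithm 1 terminates on every labeled Petri net and every effective set $Z$.*

### 4.1 Reachable Blocks and Reachable Principals

By (E3) and (E4), $\mathsf{post}^*(I)$ is effective. Running Algorithm 1 on it handles the reachable blocks and the principals of reachable markings.

The other notion of reachable principal in [9] is that of a principal that meets $\mathsf{post}^*(I)$. These are the principals of the markings in
$$
Z'\triangleq\{x\in\mathbb N^d\mid x\preceq y\text{ for some }y\in\mathsf{post}^*(I)\}.
$$
They are finitely many iff $P_{\rm sim}^{Z'}$ is finite. Since $\mathsf{post}^*(I)\subseteq Z'$, they are infinitely many if the first run returns "infinite".

Otherwise the first run returns a set $B$, and $Z'=\bigcup\{\mathrm{Down}(f)\mid\langle m,n,f\rangle\in B\}$. By (E2) we can compute the minimal elements of the complement of $Z'$. An $\omega$-marking lies in $\mathrm{Lim}\,Z'$ iff it is above none of them. Inclusion of $Z'$ in a finite union of boxes is a sentence of Presburger arithmetic. Finally, $\mathsf{post}(Z')\subseteq Z'$ by the definition of simulation. So $Z'$ is effective, and we run Algorithm 1 a second time. This gives our main positive result.

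**Theorem 4.8.** *For a labeled Petri net, it is decidable whether each of the sets*
$$
P_{\rm sim}^{\mathsf{post}^*(I)},\qquad\{R_{\rm sim}(x)\mid x\in\mathsf{post}^*(I)\},\qquad R_{\rm sim}^{\mathsf{post}^*(I)}
$$
*is finite. Each of them that is finite can be computed, with its members given as Boolean combinations of constraints $x(i)\ge k$.*

In the hierarchy of [24], the classes BPA, PDA, PA, PAD, PAN and PRS all contain BPA syntactically. The remaining classes are finite systems, BPP and Petri nets. Theorems 3.6, 3.9 and 4.8 therefore yield:

**Corollary 4.9.** *Among the nine classes of process rewrite systems, Problem 3.1 is decidable exactly for finite systems, BPP and Petri nets. Problem 3.2 is decidable only for finite systems.*

## 5 Conclusion and Future Work

We have shown that the reachable simulation problem has a complete solution on Petri nets, including the detection of an infinite answer. On context-free processes such detection is impossible. Regularity is undecidable under sequential composition alone and under parallel composition alone. All three undecidability results concern problems that are decidable for bisimilarity.

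We leave the following questions open.

- Does Problem 3.1 for Petri nets have an Ackermannian upper bound? What is its complexity for BPP?
- Is Problem 3.1 decidable for normed BPA? Our resets rely on a variable that is never removed.
- For which initial preorders does Theorem 4.8 remain true? A preorder that observes empty places destroys the monotonicity used in Section 4.

## A Auxiliary Results

**(E1).** Theorem 3 of [2] concerns parity games on vector addition systems with states in which only Player 0 changes the counters. It states that the minimal winning configurations of Player 0 are computable. The simulation game from $(f,x)$ is such a game, with Duplicator as Player 0, since Spoiler only moves in a finite system. Each answer of Duplicator is split into unit decrements followed by unit increments. She may resign to a losing sink at any time, and all other plays are winning for her.

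**(E2).** Let $N_j(f)=\{x\in\mathbb N^d\mid x\not\preceq_j f\}$. Then $N_0(f)=\varnothing$ and
$$
N_{j+1}(f)=\bigcup_{a\in L}\mathsf{pre}_a\Big(\bigcap_{f\xrightarrow{a}f'}N_j(f')\Big),
$$
where an empty intersection is $\mathbb N^d$. These sets are upward closed, increase with $j$, and have computable minimal elements. By Dickson's lemma they eventually stabilize for all states of the finite system. The stable value of $N_j(f)$ is the complement of $\mathrm{Down}(f)$.

**(E3).** Theorem 4.1 of [4] states this for vector addition systems. A Petri net is turned into one by splitting each transition into a consuming step and a producing step. Auxiliary places, holding one token in total, force the two steps to be consecutive. We then ask for limits in which that token is on its idle place.

**(E4).** The complement in $\mathbb N^d$ of a finite union of boxes is a computable finite union of sets defined by one constraint $x(i)=k_i$ or $x(i)\ge k_i$ per place. Reaching such a set reduces to reaching the marking $(k_i)_i$. To see this, add a final phase that may remove tokens from the places of the second kind.

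## B Proofs

**Proof of Lemma 3.3.** (a) Take the blocks meeting $Z$ as states, and put $[s]\xrightarrow{a}[s']$ whenever $s\in Z$ and $s\xrightarrow{a}s'$. The pairs $(s,[s])$ with $s\in Z$ form a simulation. So do the pairs $([s],t)$ with $s\in Z$ and $s\preceq t$: a move of $[s]$ comes from some $s_1\xrightarrow{a}s_1'$ with $s_1\simeq s\preceq t$, and $t$ can match it.

(b) The identity is a simulation from the new system to $G$. For the converse, relate $s$ in $G$ to the copy of $t$ whenever $s\preceq t$ in $G$. If the answer of $t$ to a move of $s$ has been deleted, a kept transition that dominates it is also an answer. ∎

**Proof of Lemma 3.5.** We proceed in four steps.

*(i) An arithmetic form of $M$.* We use Minsky's encoding by prime powers [25]. Let $Q=\{1,\dots,s-1\}$ and $p=6s$. If $(q,j_1,j_2)$ is the configuration after $i$ steps, put
$$
n_i=s\cdot2^{j_1}3^{j_2}5^i+q .
$$
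Write $n_i=pk+r$ with $0\le r<p$. Then $r=s\rho+q$ with $0\le\rho<6$, and $2^{j_1}3^{j_2}5^i=6k+\rho$. Thus $j_1>0$ iff $2\mid\rho$, and $j_2>0$ iff $3\mid\rho$.

Call a residue $r=s\rho+q$, with $0\le q<s$, *live* if $q$ is a non-halting state. A live residue determines the next transition and its target $q'$. It also determines the factor $\lambda\in\{5,10,15,5/2,5/3\}$ by which $6k+\rho$ is multiplied, and $\lambda\rho$ is an integer. So $\alpha_r\triangleq p\lambda$ and $\beta_r\triangleq s\lambda\rho+q'$ are positive integers. Define
$$
g(pk+r)\triangleq\alpha_rk+\beta_r\quad\text{for live }r,
$$
and leave $g$ undefined elsewhere. Then $g(n_i)$ is undefined iff $M$ halts after $i$ steps, and otherwise $n_{i+1}=g(n_i)$. Also $n_i\ge5^i$.

*(ii) Faulty words.* Whenever $n_i$ is defined, let $h_i=\#1^{n_i}\#\cdots\#1^{n_1}\#1^{n_0}\#$. Call a word *faulty* if it has length at least $|h_0|$ and does not end in $h_0$, or if it has a factor of one of these forms:

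- (F1) $\#1^n\#$, with $g(n)$ undefined;
- (F2) $\#1^m\#1^n\#$, with $m<g(n)$;
- (F3) $1^{g(n)+1}\#1^n\#$.

The only factors $\#1^n\#$ of $h_i$ are those displaying some $n_j$. Hence no suffix of any $h_i$ is faulty, except for $h_\tau$ itself when $M$ halts after $\tau$ steps.

Conversely, every non-faulty word of length at least $|h_0|$ is a suffix of some $h_i$. This is clear for length $|h_0|$. For the induction step, let $av$ be non-faulty with $|v|\ge|h_0|$. Then $v$ is non-faulty, so $v=1^jh_i$ for some $i,j$. By (F1), $n_{i+1}=g(n_i)$ is defined, and by (F3), $j\le n_{i+1}$. If $a=1$, then (F3) gives $j<n_{i+1}$. If $a=\#$, then (F2) gives $j=n_{i+1}$. In both cases $av$ is a suffix of $h_{i+1}$.

*(iii) The grammar.* Let $a,b$ range over $A$ and $r$ over the residues modulo $p$. Take the rules
$$
\begin{array}{lll}
J\to v\ \ (v\in A^{|h_0|}\smallsetminus\{h_0\}), & J\to aS, & S\to aSb,\\
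S\to aS_r1^r\#, & S_r\to aS_r1^p, & S_r\to\#\ \ (r\text{ not live}),
\end{array}
$$
and, for each live $r$,
$$
\begin{array}{lll}
S_r\to\#T_r, & T_r\to1^jT_r1^p\ \ (1\le j\le\alpha_r), & T_r\to1^j\#\ \ (0\le j<\beta_r),\\
S\to aU_r1^r\#, & U_r\to1^{\alpha_r}U_r1^p, & U_r\to1^{\beta_r+1}\#.
\end{array}
$$
Every right-hand side begins with a letter. Splitting longer leading words with fresh nonterminals makes the grammar guarded linear. We have
$$
\mathcal L(T_r)=\{1^m\#1^{pk}\mid k\le m<\alpha_rk+\beta_r\},\qquad
\mathcal L(U_r)=\{1^{\alpha_rk+\beta_r+1}\#1^{pk}\mid k\ge0\}.
$$
The rule $S_r\to aS_r1^p$ only lengthens the right run of $1$s, which preserves its residue and the inequality in (F2). So a derivation through $S_r$ produces a factor (F1) or (F2), and one through $U_r$ produces a factor (F3). Prepending letters preserves faultiness. Therefore
$$
\text{every word of }K\text{ is faulty.}\tag{4}
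$$

In the other direction, we claim that
$$
v\text{ faulty and }|u|\ge|v|+2\implies uv\in K.\tag{5}
$$
If $v$ has a wrong suffix of length $|h_0|$, use the first rule for $J$. Otherwise write $v=v'zv''$, where $z$ is a factor (F1), (F2) or (F3) with $n=pk+r$. Apply $J\to aS$, and generate $v''$ on the right by $|v''|$ applications of $S\to aSb$. Then continue as follows.

- For (F1), enter $S_r$, apply $S_r\to aS_r1^p$ exactly $k$ times, and finish with $S_r\to\#$.
- For (F2), let $k'=\min(k,m)$, so that $1^m\#1^{pk'}\in\mathcal L(T_r)$. Enter $S_r$, apply $S_r\to aS_r1^p$ exactly $k-k'$ times, and finish through $T_r$.
- For (F3), finish through $U_r$.

All letters $a$ in these steps are arbitrary, and there are $\ell\le|v|+2$ of them. Hence $A^\ell zv''\subseteq\mathcal L(J)$, which proves (5).

*(iv) Conclusion.* Suppose that $M$ halts after $\tau$ steps. By (ii), every word of length $|h_\tau|$ is faulty. By (5), $K$ contains every word of length at least $2|h_\tau|+2$. The longest proper suffix of $h_\tau$ has length at least $\tau$ and is not faulty, so it is outside $K$ by (4).

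Suppose that $M$ does not halt and that $K$ is regular. Then $1^k$ and $1^{k+\ell}$ are syntactically congruent for $K$, for some $k,\ell\ge1$. Choose $i$ with $n_{i+1}\ge k$. The word $v=\#1^{n_{i+1}+\ell}h_i$ is congruent to $h_{i+1}$, and it is faulty by (F3). For large $j$ we can write $h_j=uh_{i+1}$ with $|u|\ge|v|+2$. By (5), $uv\in K$, and hence $h_j\in K$. This contradicts (4). ∎

**Proof of Corollary 3.7.** (a) Suppose that $M$ halts. Every reachable state of $\Gamma_M$, and every state of its finite quotient, enables either exactly $A$ or exactly $\{e\}$. Neither set contains the other, so every simulation on these states is a ready simulation. Both problems therefore have a positive answer for ready simulation equivalence, and so for every coarser equivalence.

Suppose that $M$ does not halt. The trace language of $\iota$ is not regular, so $\iota$ is trace equivalent to no state of a finite system. Each left quotient of this language is a union of trace languages of reachable states, so infinitely many trace classes are reachable. Both answers are thus negative for trace equivalence, and so for every finer equivalence.

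(b) Let $M$ halt after $\tau$ steps, and let $\Gamma_M$ have $k$ reachable blocks. By (1) and Lemma 3.3(a), $K$ is accepted by a nondeterministic automaton with $k$ states. Its complement is finite and is accepted by a deterministic automaton with $2^k$ states, so it contains only words shorter than $2^k$. Lemma 3.5(a) gives $\tau<2^k$. A computable bound on $k$ would therefore decide halting. ∎

**Proof of Lemma 3.8.** Let $(q,j_1,j_2)$ be a configuration of the computation of $M$, and put $\alpha=A_1^{j_1}A_2^{j_2}$ and $\beta=B_1^{j_1}B_2^{j_2}$. We use the following positions. In them $t$ leads from $q$ to $q'$; it increments $c_i$ in (I1)–(I3) and decrements $c_i$ in (D1)–(D2).

| | Spoiler | Duplicator |
|---|---|---|
| (P) | $S_q\,\alpha\,C^m$ | $D_q\,\beta\,C^m$ |
| (I1) | $S_t\,\alpha\,C^m$ | $D_t\,\beta\,C^m$ |
| (I2) | $S_t\,\alpha\,V\,C^{m-1}$, with $V\in\{A_i',B_i'\}$ | $D_t\,\beta\,B_i'\,C^{m-1}$ |
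| (I3) | $S_t\,\alpha\,A_i\,C^{m-1}$ | $D_{q'}\,\beta\,B_i'\,C^{m-1}$ |
| (D1) | $S_t\,\alpha\,C^m$ | $D_t\,\beta\,C^m$ |
| (D2) | $S_t\,\alpha'\,C^m$, with $\alpha=\alpha'A_i$ | $D_{q'}\,\beta\,C^m$ |

The game starts in (P), with the initial configuration and $m=n$.

($\Rightarrow$) Let $n\ge1$ be at least the number of increments in the computation. Duplicator wins as soon as she escapes. Until then, she keeps the play in the listed positions, with $m$ at least the number of increments that $M$ performs from $(q,j_1,j_2)$ onward.

- In (P), the moves of $\alpha C^m$ have labels $\mathsf{pay}_j$, $\mathsf{get}_j$ or $\mathsf{probe}$, and $D_q$ escapes on them. If $S_q$ plays a zero test of a positive counter $c_i$, then $B_i$ escapes. Any other move of $S_q$ is copied by $D_q$. This leads to (P) for the next configuration, to (I1), or to (D1).
- In (I1) we have $m\ge1$, so $C$ escapes on $\mathsf{probe}$. The label $\mathsf{get}_i$ is answered by $C\to B_i'$, leading to (I2). Spoiler cannot play $\mathsf{undo}$ or $\mathsf{keep}$, and $D_t$ escapes on all other labels.
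- In (I2), $B_i'$ or $D_t$ escapes on every label but $\mathsf{keep}$. That label requires $V=A_i'$. It is answered by $D_t$, leading to (I3).
- In (I3), $B_i'$ or $D_{q'}$ escapes on every label but $\mathsf{done}$. That label is played by $S_t$ and answered by $B_i'\to B_i$. This leads to (P) for the next configuration, with pool $m-1$.
- In (D1), $D_t$ escapes on every label but $\mathsf{pay}_i$. That label requires $j_i>0$, so $t$ is the transition that $M$ takes. It is answered by $D_t$, leading to (D2).
- In (D2), $D_{q'}$ escapes on the moves of $\alpha'C^m$. The move $\mathsf{drop}_i$ of $S_t$ is answered by a copy of $B_i$, which exists since $j_i>0$. This leads to (P) for the next configuration.

Thus Duplicator always has an answer.

($\Leftarrow$) Suppose that $M$ does not halt, and let $n$ be arbitrary. In (P), Spoiler plays the transition $t$ that $M$ takes. If $t$ is a zero test of $c_i$, then $\beta$ contains no $B_i$. So the only answer is the ordinary rule of $D_q$.

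In (D1), Spoiler plays $\mathsf{pay}_i$, whose only answer is $D_t\to D_{q'}$. He then plays $\mathsf{drop}_i$, whose only answer is $B_i\to\varepsilon$. The play is in (P) for the next configuration.

In (I1) with $m=0$, Spoiler plays $\mathsf{probe}$. No variable of $D_t\beta$ can answer, and he wins. If $m>0$, he plays $C\xrightarrow{\mathsf{get}_i}A_i'$. Only a copy of $C$ can answer, and it can do so in two ways.

- If Duplicator draws $A_i'$, Spoiler plays $\mathsf{undo}$. The only answer is $A_i'\to\varepsilon$, and the play returns to (I1) with pool $m-1$.
- If she draws $B_i'$, Spoiler plays $\mathsf{keep}$ and then $\mathsf{done}$. The only answers are $D_t\to D_{q'}$ and then $B_i'\to B_i$. The play is in (P) for the next configuration, with pool $m-1$.

Each visit to (I1) either wins for Spoiler or shrinks the pool. Since $M$ performs infinitely many increments, Spoiler wins. ∎

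**Proof of Lemma 4.2.** First, $\mathsf{post}(\mathrm{Lim}\,Z)\subseteq\mathrm{Lim}\,Z$. Indeed, let $x_k\in Z$ converge to $m$, and let $(u,a,v)$ be enabled at $m$. It is enabled at $x_k$ for all large $k$, and the markings $x_k-u+v\in Z$ converge to $m-u+v$.

Suppose that every $m\in\mathrm{Lim}\,Z$ is saturated. Then each has an open neighbourhood whose elements are all equivalent. Finitely many of these neighbourhoods cover the compact set $\mathrm{Lim}\,Z$. So $\mathrm{Lim}\,Z$, and with it $Z$, meets finitely many classes. By Lemma 3.3(a), every element of $\mathrm{Lim}\,Z$ is regular.

Conversely, suppose that $P_{\rm sim}^Z$ is finite, and let $m\in\mathrm{Lim}\,Z$. Choose $x_k\in Z\cap\mathrm{Box}(m,k)$ for each $k$. One of these markings, say $x$, satisfies $x_k\simeq x$ for infinitely many $k$.

Let $w$ be the largest number of tokens that a transition consumes from a place. If $k\ge jw$, then $x_k$ can copy every firing sequence of length at most $j$ from $m$, so $m\preceq_j x_k$. It follows that $m\preceq_j x$ for all $j$, that is, $m\preceq x$. The marking $x$ agrees with $m$ on the finite coordinates of $m$, so $x\le m[n]$ for large $n$. Hence $m\preceq m[n]$. ∎

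**Proof of Lemma 4.3.** Among the unsaturated elements of $\mathrm{Lim}\,Z$, choose $m$ so that $\Omega=\{i\mid m(i)=\omega\}$ has maximum size. Let $W=\mathrm{Lim}\,\mathsf{post}^*(\{m\})$. The set $\mathrm{Lim}\,Z$ is closed and, by the previous proof, closed under $\mathsf{post}$. So $W$ is a compact subset of $\mathrm{Lim}\,Z$. Every element of $W$ is $\omega$ on all of $\Omega$.

Let $y\in W$. If $y$ is finite outside $\Omega$, then $\mathrm{Box}(y,0)\cap W=\{y\}$. Otherwise $y$ has more $\omega$-coordinates than $m$, so it is saturated. In both cases $y$ has an open neighbourhood whose intersection with $W$ lies in one class.

By compactness, $W$ meets finitely many classes, and so does $\mathsf{post}^*(\{m\})$. By Lemma 3.3(a), $m$ is regular. ∎

**Proof of Theorem 4.5.** When *Cover* adds $\langle m,n,f\rangle$, every $y\in\mathrm{Box}(m,n)$ satisfies
$$
f\preceq m[n]\preceq y\preceq m\preceq f .
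$$
So the invariant holds.

If *Refute* is executed, then $m\in\mathrm{Lim}\,Z$, $m\simeq f$, and $f\not\preceq m[n]$ for all $n$. Thus $m$ is unsaturated, and $P_{\rm sim}^Z$ is infinite by Lemma 4.2.

If $B$ is returned, then every $x\in Z$ lies in the box of some $\langle m,n,f\rangle\in B$, and so $x\simeq f$. Conversely, each of these boxes is a neighbourhood of a point of $\mathrm{Lim}\,Z$, so it contains some $x\in Z$, and again $x\simeq f$. Whenever $x\simeq f$, the principal of $x$ is $\mathrm{Up}(f)$ and its block is $\mathrm{Up}(f)\cap\mathrm{Down}(f)$. Both equalities follow. ∎

**Proof of Theorem 4.7.** Suppose that the algorithm runs forever, so that every pair $(m,f)$ is processed.

If $\mathrm{Lim}\,Z$ has an unsaturated element, Lemma 4.3 gives an unsaturated $m\in\mathrm{Lim}\,Z$ and a state $f\simeq m$ of a finite system. Processing $(m,f)$ executes *Refute*, a contradiction.

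Otherwise every $m\in\mathrm{Lim}\,Z$ is saturated and, by Lemma 4.2, regular. So for each of them, *Cover* eventually adds a box containing $m$. These open boxes cover the compact set $\mathrm{Lim}\,Z$, and hence finitely many of them do. Once those have been added, the test at line 3 succeeds, again a contradiction. ∎
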